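\documentclass[pre,reprint]{revtex4-2}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newtheorem{result}{Result}

\begin{document}

\title{Observability of the voltage distribution in networks of quadratic integrate-and-fire neurons with Cauchy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of the state of an infinite population of globally coupled quadratic integrate-and-fire neurons with Cauchy noise is visible in its mean fields. The population is attracted to the two-dimensional Ott-Antonsen manifold. Nevertheless, for bounded total input current, none of its infinitely many integrals of motion is hidden. If the parameters and the external drive are known, the complete time course of the firing rate determines the initial voltage distribution, for coupling through $\delta$-pulses and gap junctions. If only the gap junction strength is known, the complete time courses of rate and mean voltage determine the distribution, the noise intensity and the input simultaneously. For known parameters we also treat recordings of finite length $T$. Given the input, a rate measured with accuracy $\eps$ fixes the distribution up to a Wasserstein error of order $e^{-\gamma T}+1/\ln(1/\eps)$, with $\gamma>0$. Exact values of rate and voltage fix an unknown input, after the first unit of time, up to an error that is doubly exponentially small in $T$. Examples show that both estimates are optimal apart from the constants. The proofs rest on the fact that one of the collective variables moves along a spiral with nested osculating circles.
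\end{abstract}
\maketitle

\section{Introduction}

Large neural populations are usually observed through a few averaged signals, and it is rarely clear how much these reveal about the neurons. Networks of quadratic integrate-and-fire (QIF) neurons are a natural place to study this, because their mean fields obey exact equations. On the Ott-Antonsen (OA) manifold~\cite{OA} the voltages have a Lorentzian distribution, which is specified by the firing rate $R$ and the mean voltage $V$~\cite{LBS,MPR}. This holds for Cauchy-Lorentz distributed currents and for Cauchy white noise~\cite{TP,Tanaka,CM}.

Pietras, Cestnik and Pikovsky~\cite{PCP}, building on Ref.~\cite{CP}, removed the restriction to Lorentzian states. Their description consists of three complex variables $\Phi,\lambda,\sigma$ and a constant function $\mathcal M$. The function stores the initial distribution and generalizes the Watanabe-Strogatz integrals~\cite{WS}. It enters the mean fields with the prefactor $\lambda$, which tends to zero, and it has to be supplied before a transient can be computed. Here we pose the converse question. \emph{Can $\mathcal M$ be read off the firing rate, and how long does one have to record?}

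The closest results we know of concern simpler situations. Ratas and Pyragas~\cite{RP} infer parameters and hidden variables from a measured signal, but within low-dimensional mean-field models, where the unknowns are finitely many. Nicola and Campbell~\cite{NC} invert the map from the initial density to the firing rate for noise-free neurons with constant current, where the density is simply transported through the threshold. The analogous control problem, ensemble observability, has been studied for deterministic linear systems and Bloch equations~\cite{Zeng,Chen}. In our case the unknown is an arbitrary probability measure, noise erases it continually, and the input is neither constant nor at the observer's disposal. The input may depend on an unobserved mean field, or be unknown altogether.

We show that, for any bounded total input, the six-dimensional system can be written in measurable quantities,
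\begin{align*}
\pi\dot R&=\Gamma+(2V-g)\pi R+\im[q(z)\dot z^2],\\
\dot V&=V^2-\pi^2R^2-gV+I+\re[q(z)\dot z^2],\\
\ddot z&=(2V-g+2\pi iR)\,\dot z .
\end{align*}
Here $q$ is holomorphic in a convex domain that represents the initial distribution, and $z(t)$ spirals toward an interior point of this domain. The winding of the spiral makes the whole distribution observable (Result~\ref{r1}). Every fixed number of turns doubles the guaranteed resolution, until the limit set by the measurement error is reached (Result~\ref{r2}). No faster law holds uniformly over bounded inputs (Result~\ref{r3}).

Section~\ref{sec:model} recalls the reduction of Ref.~\cite{PCP}, and Section~\ref{sec:geo} develops its geometry. Infinite and finite recordings are treated in Sections~\ref{sec:inf} and~\ref{sec:fin}; the latter contains the main estimate. In Section~\ref{sec:ex} we construct non-Lorentzian populations that imitate a Lorentzian one for an arbitrarily long time. Section~\ref{sec:disc} discusses the scope of the results.

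\section{Model and mean field observables}
\label{sec:model}

We consider the neurons
\[
\dot v_k=v_k^2-gv_k+I(t)+\Gamma\xi_k(t),\qquad \Gamma>0,
\]
with independent standard Cauchy white noises $\xi_k$, threshold $+\infty$ and reset $-\infty$. The total input $I$ includes the recurrent coupling. For $\delta$-pulses and gap junctions it is
\begin{equation}
I(t)=I_0(t)+\kappa\pi R(t)+gV(t).
\label{eq:loop}
\end{equation}
Let $P$ be the initial distribution of the phases $\theta=2\arctan v$, an arbitrary probability measure on the circle. We put $Z_n=\int e^{in\theta}dP$ and $\mathcal M(k)=\sum_{n\ge1}Z_nk^n$.

According to Ref.~\cite{PCP}, in the thermodynamic limit
\begin{equation}
\Psi:=\pi R-iV=\Phi+\lambda H(\sigma),
\label{eq:out}
\end{equation}
where $H(\zeta)=\mathcal M(-\zeta)/\zeta$ and
\begin{equation}
\begin{gathered}
\dot\Phi=i\Phi^2-g\Phi-iI+\Gamma,\quad
\dot\lambda=(2i\Phi-g)\lambda,\\
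\dot\sigma=i\lambda,\qquad \Phi(0)=\sigma(0)=1,\quad\lambda(0)=2 .
\end{gathered}
\label{eq:sys}
\end{equation}
These equations are all that we use about the network. With $a=-e^{-i\theta}$ we have, for $|\zeta|<1$,
\begin{equation}
H(\zeta)=\int\frac{dP}{a-\zeta}=\sum_{n\ge1}(-1)^nZ_n\zeta^{n-1}.
\label{eq:H}
\end{equation}
Hence $H$ determines $P$, and $|H|\le(1-|\zeta|)^{-1}$. The function $\re(1+2\zeta H)$ is the Poisson integral of the law of $a$, so
\begin{equation}
\re[1+2\zeta H(\zeta)]>0 .
\label{eq:herg}
\end{equation}
By the Herglotz theorem, every holomorphic $H$ with property~\eqref{eq:herg} comes from some $P$.

Throughout we assume that \emph{the total input is measurable and bounded}, $|I|\le K$. For the coupling~\eqref{eq:loop} with bounded $I_0$, this covers every solution with bounded mean fields. An input given on $[0,T]$ is continued by zero. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K,g,\Gamma$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. Distributions are compared in the Wasserstein distance
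\[
\mathcal W(P_1,P_2)=\sup_\varphi\int\varphi\,d(P_1-P_2),
\]
where $\varphi(\theta)$ is $2\pi$-periodic and $|\varphi'|\le1$.

\section{Geometry of the reduced dynamics}
\label{sec:geo}

\subsection{Bounds on $\Phi$}

We first show that $p=\re\Phi$ satisfies
\begin{equation}
c\le p\le|\Phi|\le C\qquad(t\ge0).
\label{eq:p}
\end{equation}
Let $\ddot y+g\dot y+(I+i\Gamma)y=0$ with $y(0)=1$, $\dot y(0)=-i$. The quantity $J=-\im(\dot yy^*)$ obeys
\[
\dot J=-gJ+\Gamma|y|^2,\qquad J(0)=1 .
\]
So $J>0$, $y$ never vanishes, $\Phi=i\dot y/y$ and $J=p|y|^2$.

On a unit time interval $Y=|y|^2+|\dot y|^2$ changes by a bounded factor, and $|\ddot y|^2\le CY$. The interpolation inequality $\|\dot y\|_2\le\eta\|\ddot y\|_2+C_\eta\|y\|_2$ with small $\eta$ then gives $\int_{t-1}^t|y|^2\ge cY(t)$. Thus $J\ge cY$ for $t\ge1$. For $t\le1$ the same follows from $J(0)=1$. Division by $|y|^2$ yields $p\ge c(1+|\Phi|^2)$, which implies Eq.~\eqref{eq:p}.

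\subsection{The spiral and its osculating disks}

The curve $\sigma(t)$ has speed $|\lambda|$, and its tangent turns at the rate $\frac{d}{dt}\arg\lambda=2p$. Its open osculating disk $D_t$ therefore has radius and center
\[
\rho=\frac{|\lambda|}{2p},\qquad w=\sigma-\frac{\lambda}{2p}.
\]
In particular, $D_0$ is the unit disk. Equations~\eqref{eq:sys} give
\begin{equation}
\dot\rho=-\frac{\Gamma}{p}\,\rho,\qquad \dot w=|\dot\rho|\,e^{i\arg\lambda}.
\label{eq:disk}
\end{equation}
So $\rho\asymp|\lambda|$ decays at an exponential rate between $c$ and $C$. Moreover, $|w(t)-w(s)|<\rho(s)-\rho(t)$ for $s<t$, which means $\overline{D_t}\subset D_s$. This nesting is an instance of the Tait-Kneser theorem~\cite{GTT}, and up to a M\"obius map the $D_t$ are Weyl's disks~\cite{Weyl} for the equation for $y$.

The nesting is uniform. Indeed, the distance from $D_{t+1}$ to $\partial D_t$ equals
\[
\min_\phi\int_t^{t+1}|\dot\rho|\,[1-\cos(\arg\lambda-\phi)]\,dt'\ge c\rho(t),
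\]
because $\arg\lambda$ grows at a rate between $c$ and $C$. Let $\sigma_\infty$ be the common point of all $D_t$, and let $B_r$ be the open disk of radius $r$ around it. Then
\begin{equation}
B_{c\rho(t)}\subset D_t\subset B_{2\rho(t)},\qquad|\sigma-\sigma_\infty|\asymp\rho .
\label{eq:nest}
\end{equation}
Also $|\sigma(t)|<1$ for $t>0$. There is a constant $\vartheta\in[\frac12,1)$ such that $|\zeta|\le\vartheta$ on $\overline{D_1}$, and this closed disk contains $\sigma(t)$ for $t\ge1$.

For a holomorphic function $G\not\equiv0$ we define
\[
\Theta_s^t[G]=\int_s^t\im\frac{\dot\sigma\,G'(\sigma)}{G(\sigma)}\,dt'.
\]
This is the increment of $\arg G$ along the arc, without the jumps at zeros lying on the arc. The integrand is bounded at such zeros, since $\sigma$ is a regular $C^2$ curve. We claim that
\begin{equation}
\Theta_s^t[\zeta-a]\ge
\begin{cases}c\,(t-s),&a\in D_t,\\ -\pi,&\text{any }a\in\mathbb C.\end{cases}
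\label{eq:wind}
\end{equation}
Here the integrand is $\re[\lambda/(\sigma-a)]$, and it exceeds $p$ exactly when $a$ lies in the current disk. This proves the first line. For the second, let $t_*\in[s,t]$ be the first time at which $a\notin D_{t_*}$. Before $t_*$ the argument increases. Afterwards the curve stays in the convex set $D_{t_*}$, which does not contain $a$, so the argument changes by at most $\pi$.

\subsection{Equations in measurable variables}

Define $f$ in the unit disk by $f''/f'=2H$. This fixes $f$ up to a complex affine transformation of its values. Condition~\eqref{eq:herg} becomes $\re(1+\zeta f''/f')>0$, the classical criterion for $f$ to be univalent with a convex image $\Omega$~\cite{Duren}. A Lorentzian population corresponds to a disk. Three or more equal point clusters correspond, by the Schwarz-Christoffel formula, to an equiangular polygon.

For $z=f(\sigma)$, Eqs.~\eqref{eq:out} and~\eqref{eq:sys} give
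\begin{equation}
\ddot z/\dot z=2i\Psi-g=2V-g+2\pi iR .
\label{eq:z}
\end{equation}
Thus the mean fields determine the curve $z(t)\in\Omega$ up to a similarity. In terms of the Schwarzian derivative $\{z,t\}=\frac{d}{dt}(\ddot z/\dot z)-\frac12(\ddot z/\dot z)^2$, system~\eqref{eq:sys} is equivalent to
\begin{equation}
\{\sigma,t\}=2(I+i\Gamma)-g^2/2,
\label{eq:schw}
\end{equation}
with initial values of $\sigma,\dot\sigma,\ddot\sigma$ that do not depend on $I$. Put $q(z)=-\frac12\{f^{-1},z\}$, which is holomorphic in $\Omega$. The chain rule $\{\sigma,t\}=\{f^{-1},z\}\dot z^2+\{z,t\}$ yields, for $t>0$,
\begin{subequations}
\label{eq:RV}
\begin{align}
\pi\dot R&=\Gamma+(2V-g)\pi R+\im E,\label{eq:R}\\
\dot V&=V^2-\pi^2R^2-gV+I+\re E,\label{eq:V}
\end{align}
\end{subequations}
where $E=q(z)\dot z^2$. These are the firing rate equations of Ref.~\cite{MPR} with an exact remainder. The remainder does not depend on the normalization of $f$, and $|E|\le C\rho^2$ for $t\ge1$.

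\section{Infinite recordings}
\label{sec:inf}

From now on we compare two populations $j=1,2$ with initial distributions $P_j$ and bounded inputs $I_j$. Statements about inputs hold almost everywhere in time.

\begin{result}\label{r1}
Let the populations have the same $g$, and let $R_1=R_2$ for all $t>0$. Assume that for all $t>0$ either

(a) $\Gamma_1=\Gamma_2$ and $|I_1-I_2|\le L|V_1-V_2|$ with a constant $L$, or

(b) $V_1=V_2$.

\noindent Then $P_1=P_2$, $I_1=I_2$ and $\Gamma_1=\Gamma_2$.
\end{result}

Case (a) includes two copies of the network~\eqref{eq:loop} of which only the rate is observed. In case (b) nothing is assumed about the origin of the inputs. The idea is that the difference of the two remainders must rotate counterclockwise forever, which Eqs.~\eqref{eq:RV} do not allow.

\subsection{Rotation of the remainder}

Put $u=V_1-V_2$, $\delta=E_1-E_2$ and $\rho=\rho_1$. In case (b), Eq.~\eqref{eq:R} gives $\Gamma_2-\Gamma_1=\im\delta\to0$. So in both cases $\Gamma_1=\Gamma_2$, and
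\begin{subequations}
\begin{align}
2\pi R\,u&=-\im\delta,\label{eq:u1}\\
\dot u&=(V_1+V_2-g)u+I_1-I_2+\re\delta .\label{eq:u2}
\end{align}
\end{subequations}
The estimates that follow refer to $t\to\infty$, with constants that may depend on the populations.

By Eqs.~\eqref{eq:out} and~\eqref{eq:p}, $R$ is eventually bounded away from zero. Hence $u=O(|\delta|)$ decays exponentially, and $\omega(t)=\int_t^\infty|u|$ is finite. Using Eq.~\eqref{eq:z}, we normalize $f_1,f_2$ so that
\[
z_1,z_2\to0,\qquad\dot z_2=\dot z_1\exp\Big(2\int_t^\infty u\Big).
\]
Then $|z_1|\asymp|\dot z_1|\asymp\rho$. Both $\dot z_2-\dot z_1$ and $z_2-z_1$ are $O(\rho\omega)$, because $\omega$ is nonincreasing and $\int_t^\infty\rho=O(\rho)$. Therefore
\begin{equation}
\delta=(q_1-q_2)(z_1)\,\dot z_1^2+O(\rho^2\omega).
\label{eq:delta}
\end{equation}

Suppose that $q_1-q_2=\alpha z^m+O(z^{m+1})$ with $\alpha\ne0$, $m\ge0$. Integrating $u=O(|\delta|)$ gives $\omega=O(\rho^{m+2})+O(\rho^2\omega)$, so $\omega=O(\rho^{m+2})$. It follows that
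\[
\delta=\alpha z_1^m\dot z_1^2\,[1+O(\rho)].
\]
Thus $\delta\ne0$ for large $t$. By Eq.~\eqref{eq:wind},
\[
\arg\delta=m\arg(\sigma_1-\sigma_{1,\infty})+2\arg\lambda_1+O(1)\to+\infty .
\]

In case (b) this is impossible, since $\delta$ is real by Eq.~\eqref{eq:u1}. In case (a), choose large times $t_1<t_2$ with $\delta(t_1)>0$ and $\im\delta>0$ on $(t_1,t_2)$. Equation~\eqref{eq:u1} gives $u(t_1)=0$ and $u<0$ on $(t_1,t_2)$. But Eq.~\eqref{eq:u2} gives $\dot u=\re\delta+O(|u|)>0$ just after $t_1$, a contradiction. We conclude that $q_1\equiv q_2$ near $z=0$.

\subsection{Return to the initial state}

The domains $\Omega_j$ are convex, so their intersection is connected. Hence $q_1$ and $q_2$ are restrictions of a single holomorphic function $q$ on $\Omega_1\cup\Omega_2$. Equation~\eqref{eq:delta} now gives $\omega=O(\rho^2\omega)$, so $\omega=0$ for large $t$, and the triples $(z_j,\dot z_j,\Psi_j)$ eventually coincide.

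They coincide for all $t>0$. In case (b) this follows from the normalization. In case (a) both triples solve Eqs.~\eqref{eq:z} and~\eqref{eq:RV} with the same $q$, and the inputs differ by at most $L|\Psi_1-\Psi_2|$, so Gronwall's inequality applies backward in time. Equation~\eqref{eq:V} then yields $I_1=I_2$. The two populations thus share $\Phi,\lambda,\sigma$, and Eq.~\eqref{eq:out} shows that $H_1=H_2$ on the spiral. By the identity theorem $P_1=P_2$, which proves Result~\ref{r1}.

We add three remarks. First, for constant $I_0$ the closed system~\eqref{eq:loop}--\eqref{eq:sys} is real-analytic in $|\sigma|<1$, so $R$ is analytic for $t>0$. Among solutions with bounded mean fields, the exact rate on any time interval then determines $P$. Second, some hypothesis such as (a) or (b) is needed, because Eqs.~\eqref{eq:RV} with $E=0$ can be solved for $V$ and $I$ given any smooth positive $R$. Third, noise is essential. For $\Gamma=g=0$ and $I=-1$, all voltage distributions supported in $(-1,1)$ give $R\equiv0$.

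\section{Finite recordings}
\label{sec:fin}

A finite arc of the spiral need not determine $H$, but it nearly does.

\begin{result}\label{r2}
Let two populations have the same $g$ and $\Gamma$, and let $|I_j|\le K$ on $[0,T]$, $T\ge1$. There are $\gamma,c,C>0$, depending only on $K,g,\Gamma$, with the following properties.

(a) Let $|I_1-I_2|\le\eps$ and $|R_1-R_2|\le\eps$ on $(0,T]$, where $0\le\eps\le\frac12$. With $\Lambda=\min\{e^{\gamma T},\ln(1/\eps)\}$,
\[
\mathcal W(P_1,P_2)\le\frac C\Lambda,\qquad
\max_{[1,T]}|V_1-V_2|\le Ce^{-c\Lambda}.
\]

(b) Let $R_1=R_2$ and $V_1=V_2$ on $(0,T]$. Then
\[
|I_1-I_2|\le C\exp(-ce^{\gamma T})\quad\text{on }[1,T].
\]
\end{result}

Both parts follow from an estimate for holomorphic functions whose argument does not advance along the spiral. We express it through the doubling index, a standard tool in the study of nodal sets~\cite{NPS,Logunov}.

\subsection{Halving of the doubling index}
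\label{sec:half}

Fix a constant $r_0>0$ with $\overline{B_{2r_0}}\subset D_1$. Let $G\not\equiv0$ be holomorphic near $\overline{B_{2r_0}}$, and put
\[
M(r)=\max_{\overline{B_r}}|G|,\qquad\beta(r)=\ln\frac{M(2r)}{M(r)}\qquad(r\le r_0).
\]
We assume that
\begin{equation}
\Theta_s^t[G]\le\pi\quad\text{whenever }s<t\le T,\ 2\rho(s)\le r_0 .
\label{eq:hyp}
\end{equation}
We will find constants $\tau>0$ and $\eta\in(0,1)$ such that
\begin{equation}
\beta(\eta r)\le\tfrac12\beta(r)\quad\text{if } r=2\rho(s)\le r_0,\ s+\tau\le T .
\label{eq:half}
\end{equation}

\paragraph{Factorization.} Write $\beta=\beta(r)$, and let $a_1,\dots,a_n$ be the zeros of $G$ in $\overline{B_{3r/2}}$, with multiplicity. Then
\begin{equation}
\begin{gathered}
G(\zeta)=e^{X(\zeta)}\prod_{j=1}^n(\zeta-a_j),\\
n\le C\beta,\qquad|X'|\le C\beta/r\ \text{ on }\overline{B_r}.
\end{gathered}
\label{eq:fact}
\end{equation}
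This is classical, and we recall the argument. Rescale so that $B_{2r}$ is the unit disk and $M(2r)=1$. Let $\mathcal B$ be the Blaschke product with zeros $a_j$, so that $|G/\mathcal B|\le1$. Choose $\zeta_0$ with $|\zeta_0|=\frac12$ and $|G(\zeta_0)|=e^{-\beta}$. Each factor of $\mathcal B$ has modulus at most $10/11$ at $\zeta_0$, hence $e^{-\beta}\le(10/11)^n$. The function $-\ln|G/\mathcal B|$ is nonnegative and harmonic in $|\zeta|<\frac34$, and it is at most $\beta$ at $\zeta_0$. By Harnack's inequality its gradient is at most $C\beta$ in $|\zeta|\le\frac12$. The denominators of $\mathcal B$ add at most $Cn$ to $|X'|$.

\paragraph{Zeros near the center.} Let $\nu$ of the zeros lie in $D_t$, where $t>s$. The arc $\sigma[s,t]$ lies in $\overline{B_r}$, where $\im X$ oscillates by at most $C\beta$. Applying Eq.~\eqref{eq:wind} to every factor in Eq.~\eqref{eq:fact}, we obtain
\begin{equation}
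\Theta_s^t[G]\ge c\,\nu\,(t-s)-C\beta(r).
\label{eq:count}
\end{equation}
Take $t=s+\tau$. With hypothesis~\eqref{eq:hyp} this gives $\nu\le C(1+\beta)/\tau$, and we fix $\tau$ so that $\nu\le(1+\beta)/8$. As $\nu$ is an integer, either $\nu=0$ or $\beta\ge7$. In both cases $\nu\le\beta/7$.

\paragraph{Growth on the smaller scale.} By Eqs.~\eqref{eq:disk} and~\eqref{eq:nest}, $D_{s+\tau}\supset B_{\eta_1r}$ with a constant $\eta_1\in(0,1)$. Let $\eta\le\eta_1/4$. On $\overline{B_{2\eta r}}$, Eq.~\eqref{eq:fact} represents $G$ as a polynomial of degree $\nu$ times a zero-free function with logarithmic derivative at most $C\beta/(\eta_1r)$. The maximum modulus of the polynomial grows at most by the factor $2^\nu$ when the radius is doubled. Therefore
\[
\beta(\eta r)\le\nu\ln2+C\beta\eta/\eta_1 ,
\]
and Eq.~\eqref{eq:half} follows for a small constant $\eta$.

\paragraph{Iteration.} Put $r_j=\eta^jr_0=2\rho(s_j)$. Then $1\le s_j\le C(j+1)$. For a small constant $\gamma$ and large $T$, the index $k=\lfloor\gamma T/\ln2\rfloor$ satisfies $s_k+\tau\le T$. So $\beta(r_j)\le2^{-j}\beta(r_0)$ for $j\le k$. By Hadamard's three-circles theorem $\ln M$ is convex in $\ln r$, which gives $\ln[M(r_j)/M(r_{j+1})]\le\beta(r_j)\log_2(1/\eta)$. Summing over $j$, we arrive at
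\begin{equation}
\beta(r_0)\ge\tfrac12e^{\gamma T}\beta(r_k),\qquad
M(r_k)\ge M(r_0)e^{-C\beta(r_0)} .
\label{eq:iter}
\end{equation}
For bounded $T$, Result~\ref{r2} holds trivially after $C$ is enlarged. We may therefore use Eq.~\eqref{eq:iter} in what follows.

\subsection{Resolution of the voltage distribution}

To prove part (a), we first reduce it to equal inputs. The difference $\Phi_1-\Phi_2$ solves a linear equation with coefficient $i(\Phi_1+\Phi_2)-g$ and forcing $-i(I_1-I_2)$. Its propagator from $s$ to $t$ has modulus
\[
\left|\frac{\lambda_1(t)\lambda_2(t)}{\lambda_1(s)\lambda_2(s)}\right|^{1/2}\le Ce^{-c(t-s)}.
\]
On $[0,T]$ we thus find, in turn, $|\Phi_1-\Phi_2|\le C\eps$, $|\lambda_1-\lambda_2|\le C\eps te^{-ct}$ and $|\sigma_1-\sigma_2|\le C\eps$. Since $|\sigma_j|\le\vartheta$ for $t\ge1$, replacing $I_2$ by $I_1$ changes $\Psi_2$ by at most $C\eps$ on $[1,T]$. So we may assume that $I_1=I_2$ and $|R_1-R_2|\le C\eps$ on $[1,T]$. We take $\eps>0$; the case $\eps=0$ follows in the limit.

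Let $F'=H_1-H_2$ with $F(\sigma_\infty)=0$. By Eq.~\eqref{eq:out},
\begin{equation}
\frac{d}{dt}F(\sigma)=V_1-V_2+i\pi(R_1-R_2).
\label{eq:F}
\end{equation}
On $[1,T]$ we have $|R_1-R_2|\le C\min(\eps,\rho)\le C\sqrt{\eps\rho}$. Hence $\im F(\sigma)$ oscillates there by at most $\eps_1=C\sqrt\eps$. After exchanging the populations if necessary, $\im F(\sigma(1))\le0$, so that $\im F(\sigma)\le\eps_1$ on $[1,T]$. The function
\[
G=F-2i\eps_1
\]
then maps this arc into the lower half-plane, and hypothesis~\eqref{eq:hyp} holds.

We have $M(2r_0)\le C_0$ with a constant $C_0$. Put $\ell=\ln[C_0/M(r_0)]\ge\beta(r_0)$. If $\beta(r_k)>\ln\frac32$, then Eq.~\eqref{eq:iter} gives $\ell\ge ce^{\gamma T}$. Otherwise $M(2r_k)\le\frac32M(r_k)$, whereas the Schwarz lemma for $F$ gives $M(2r_k)\ge2M(r_k)-6\eps_1$. Then $M(r_k)\le12\eps_1$, and Eq.~\eqref{eq:iter} gives $\ell\ge c\ln(1/\eps)-C$. In either case
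\[
M(r_0)\le Ce^{-c\Lambda}.
\]

The function $G$ is bounded by $C$ in $|\zeta|\le\vartheta':=(1+\vartheta)/2$. The three-circles theorem, applied along a chain of boundedly many disks, and Cauchy's estimate therefore yield
\[
|H_1-H_2|=|G'|\le Ce^{-c\Lambda}\qquad(|\zeta|\le\vartheta).
\]
By Eq.~\eqref{eq:out} this proves the bound on $V_1-V_2$. By Eq.~\eqref{eq:H} it also shows that the $n$th moments of $P_1$ and $P_2$ differ by at most $C2^ne^{-c\Lambda}$. Jackson's theorem approximates each test function $\varphi$ of zero mean within $C/n$ by a trigonometric polynomial of degree $n$, whose coefficients are bounded by $C$. Consequently
\[
\mathcal W(P_1,P_2)\le C/n+C2^ne^{-c\Lambda}.
\]
Choosing $n=\lceil c'\Lambda\rceil$ with a small constant $c'$ completes the proof of part (a).

\subsection{Recovery of an unknown input}

For part (b) we normalize $z_j(1)=0$ and $\dot z_j(1)=1$. By Eq.~\eqref{eq:z}, $z_1=z_2$ on $[1,T]$. In $|\zeta|\le\vartheta'$ we have $|f_j'|\asymp1$ and $|q_j\circ f_j|\le C$. By Koebe's one-quarter theorem, the image of this disk under either $f_j$ contains a $c$-neighborhood of $z_1[1,T]$. Hence
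\[
G=(f_1')^2\,(q_1-q_2)\circ f_1
\]
is holomorphic and bounded by $C$ in a $c$-neighborhood of $\sigma_1[1,T]$. We apply Section~\ref{sec:half} to the spiral $\sigma_1$. For a small constant $r_0$ and large $T$, the neighborhood contains $\overline{B_{2r_0}}$.

Subtracting the two copies of Eqs.~\eqref{eq:RV} gives
\begin{equation}
G(\sigma_1)\,\dot\sigma_1^2=E_1-E_2=I_2-I_1 .
\label{eq:blind}
\end{equation}
If $G\equiv0$ we are done. Otherwise, as the right-hand side is real, $\Theta_s^t[G]=-4\int_s^tp_1\le-c(t-s)$. So hypothesis~\eqref{eq:hyp} holds. In addition, Eq.~\eqref{eq:count} on $[s_k,s_k+\tau]$ forces $\beta(r_k)\ge c$. By Eq.~\eqref{eq:iter}, $\beta(r_0)\ge ce^{\gamma T}$, and therefore $M(r_0)\le C\exp(-ce^{\gamma T})$. The spiral has bounded length, so a bounded chain of disks extends this estimate to all of $\sigma_1[1,T]$. Equation~\eqref{eq:blind} now gives part (b).

\section{Populations that imitate the OA manifold}
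\label{sec:ex}

Here we show that the dependence on $T$ in Result~\ref{r2}, and the logarithmic dependence of $\mathcal W$ on $\eps$, are optimal apart from the constants. Population 1 starts from the uniform phase distribution. It has $H_1=0$ and stays on the OA manifold.

\begin{result}\label{r3}
Fix $g$, $\Gamma$, a constant current $\bar I$ and $\Delta>0$. There is a constant $C$, depending on these data, such that for every $T\ge1$ some smooth input $I$ with $|I-\bar I|\le\Delta$, applied to population 1, has the following properties.

(a) Another population with the same input has $R_2=R_1$ on $(0,T]$, although $\mathcal W(P_1,P_2)\ge e^{-CT}$ and $|V_2-V_1|\ge\exp(-e^{CT})$ throughout this interval.

(b) A third population, with an input satisfying $|I_3-\bar I|\le\Delta$, has $R_3=R_1$ and $V_3=V_1$ on $(0,T]$, although $|I_3-I|\ge\exp(-e^{CT})$ throughout this interval.

(c) Furthermore, for every bounded input there is $c>0$ such that, for each $\eps\in(0,\frac12]$, two populations with this input satisfy $|R_1-R_2|\le\eps$ for all $t>0$ and $\mathcal W(P_1,P_2)\ge c/\ln(1/\eps)$.
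\end{result}

For (a) and (b) it suffices to treat large $T$. In view of Eq.~\eqref{eq:F}, we need a function that is real on a long arc of a spiral. We first find a polynomial that is almost real there, and then adjust the input.

\subsection{Polynomial approximation on a spiral}

Let $\sigma_0(t)$ be the spiral for the input $\bar I$, and let $S=2(\bar I+i\Gamma)-g^2/2$. By Eq.~\eqref{eq:schw}, $\sigma_0$ is a M\"obius image of $e^{\mu t}$, where $\mu^2=-2S$. Since $\im S\neq0$, we can take $\re\mu<0$, and the period $2\pi i/\mu$ is not real. Since $\sigma_0$ is bounded, the pole of the M\"obius map avoids the closure of $\{e^{\mu t}:t\ge0\}$. Hence, for some $b>0$, $\sigma_0$ is bounded and univalent in the complex $4b$-neighborhood of $[0,\infty)$, with $|\sigma_0'|\asymp|e^{\mu t}|$.

Let $U_j$ be the closed $jb$-neighborhood of $[0,2T]$, and put $A=\sigma_0(U_1)$ and $\mathcal C=\sigma_0(\partial U_2)$. The contour $\mathcal C$ has bounded length, and by Koebe's theorem its distance from $A$ is at least $e^{-CT}$. Let $\phi$ map the exterior of $A$ conformally onto the exterior of the unit disk, with $\phi(\infty)=\infty$. We claim that
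\begin{equation}
\ln|\phi|\ge e^{-CT}\quad\text{on }\mathcal C .
\label{eq:green}
\end{equation}

Let $\varrho$ be the supremum of $|\sigma_0|$ on the closed $b$-neighborhood of $[0,\infty)$. It is attained at a point $t_*$, because $|\sigma_0(0)|=1>|\sigma_0(\infty)|$. For large $T$ the disk $|t-t_*|\le b$ lies in $U_2$. By the maximum principle, $\max_{\mathcal C}|\zeta|\ge(1+c)\varrho$, and also $|\phi(\zeta)|\ge|\zeta|/\varrho$ for $|\zeta|>\varrho$. So $\ln|\phi|\ge c$ somewhere on $\mathcal C$. The function $\ln|\phi\circ\sigma_0|$ is positive and harmonic between $\partial U_1$ and $\partial U_3$. Harnack's inequality along $\partial U_2$, which takes $O(T)$ disks of radius $b$, gives Eq.~\eqref{eq:green}.

Let $\Pi_n$ be the $n$th Faber polynomial of $A$, that is, the polynomial part of $\phi^n$ at infinity. For every closed Jordan domain one has $\max_A|\Pi_n|\le Cn$ with an absolute constant (Ref.~\cite{KP} proves a stronger bound). By the maximum principle, $|\Pi_n-\phi^n|\le Cn$ outside $A$. Following the classical method of Ref.~\cite{Walsh}, we put
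\[
F(\zeta)=\frac1{2\pi i}\oint_{\mathcal C}
\frac{\Pi_n(\xi)-\Pi_n(\zeta)}{\Pi_n(\xi)\,(\xi-\zeta)}\,\sigma_0^{-1}(\xi)\,d\xi .
\]
This is a polynomial of degree less than $n$. Cauchy's formula and Eq.~\eqref{eq:green} give
\[
\max_A|F-\sigma_0^{-1}|\le\frac{n\,e^{CT}}{\exp(ne^{-CT})-Cn},
\]
provided that the denominator is positive. Given a small $\eps_0>0$, the error is below $\eps_0$ for $n=\lceil e^{C'T}\rceil$, where $C'$ depends on $\eps_0$ but not on $T$.

Finally, we add to $F$ the Taylor polynomial of degree five of $\sigma_0^{-1}-F$ at $\zeta=1$. This correction is $O(\eps_0)$ on $A$, because $A$ is bounded and contains a fixed disk around $1$. As a result,
\begin{equation}
F(\sigma_0(t))-t=\begin{cases}O(\eps_0)&\text{on }U_1,\\ O(t^6)&\text{as }t\to0,\end{cases}
\label{eq:approx}
\end{equation}
uniformly in $T$.

\subsection{Adjusting the input}

By Eq.~\eqref{eq:approx}, $F\circ\sigma_0$ has an inverse $\iota(x)=x+O(\eps_0)$ in the $b/2$-neighborhood of $[0,2T]$. Put $\psi=\sigma_0\circ\iota$, so that $F(\psi(x))=x$. By Cauchy's estimates, $\{\psi,x\}-S$ and its first two derivatives are $O(\eps_0)$ on $[0,2T]$. Near $x=0$ we have $\{\psi,x\}-S=O(x^3)$. Define a real function $x(t)$ by
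\[
\dot x=\left(\frac{2\Gamma}{\im\{\psi,x\}}\right)^{1/2},\qquad x(0)=0 .
\]
On $[0,T]$ it satisfies $\dot x=1+O(\eps_0)$ and $\{x,t\}=O(\eps_0)$, and near zero $x=t+O(t^4)$.

The curve $\sigma(t)=\psi(x(t))$ has the same initial values of $\sigma,\dot\sigma,\ddot\sigma$ as $\sigma_0$. Its Schwarzian derivative $\{\psi,x\}\dot x^2+\{x,t\}$ has imaginary part exactly $2\Gamma$. By Eq.~\eqref{eq:schw} it is the spiral of a smooth real input $I=\bar I+O(\eps_0)$ on $[0,T]$, and on this spiral
\begin{equation}
F(\sigma(t))=x(t)\in\mathbb R .
\label{eq:real}
\end{equation}
We fix $\eps_0$ sufficiently small, independently of $T$.

\paragraph{Equal firing rates.} Let $H_2=\alpha F'$, where $\alpha>0$ is such that the moduli of the coefficients of $H_2$ sum to $\frac14$. Condition~\eqref{eq:herg} holds, and $P_2$ has a smooth positive density. Equations~\eqref{eq:out} and~\eqref{eq:real} give
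\[
R_2=R_1,\qquad V_2-V_1=\alpha\dot x .
\]
Some moment of $P_2$ with index $k\le n$ satisfies $|Z_k|\ge1/(4n)$, so $\mathcal W(P_1,P_2)\ge|Z_k|/k\ge1/(4n^2)$. The polynomial $F'$ is bounded on a fixed disk around $1$, hence $|F'|\le C^n$ for $|\zeta|\le2$, and $\alpha\ge C^{-n}$. Since $n\le e^{CT}$, part (a) follows.

\paragraph{Equal firing rates and voltages.} Choose $\alpha'=\eps_0C^{-2n}$, so that $|\alpha'F'^2|\le\eps_0$ for $|\zeta|\le2$. Let
\[
\{\chi,\zeta\}=-2\alpha'F'(\zeta)^2,\qquad\chi(\zeta)=\zeta+O\big((\zeta-1)^3\big).
\]
The function $\chi$ is a ratio of two solutions of $y''=\alpha'F'^2y$, so $\chi=\zeta+O(\eps_0)$ for $|\zeta|\le2$. Put $f_3=\chi^{-1}$. Then $H_3=f_3''/(2f_3')=O(\eps_0)$ in the unit disk, and it obeys condition~\eqref{eq:herg}. By Eqs.~\eqref{eq:schw} and~\eqref{eq:real}, $\sigma_3=\chi(\sigma)$ is the spiral of the input
\[
I_3=I-\alpha'\dot x^2 .
\]
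Taking $f_1(\zeta)=\zeta$, we have $z_3=f_3(\sigma_3)=\sigma=z_1$. By Eq.~\eqref{eq:z} both mean fields coincide, which proves part (b).

\subsection{Effect of measurement errors}

For part (c), let $h$ be holomorphic in the unit disk and smooth up to the boundary, with $|h|\le1$, $|h(1)|<1$, and $|h|=1$ on an arc of the circle. An outer function with a suitable smooth positive boundary modulus has these properties. The closure of the spiral meets the unit circle only at $1$, so $|\sigma h(\sigma)|\le\vartheta_1<1$ for all $t$.

Take $H_1=0$ and $H_2=\frac14\zeta^{n-1}h^n$. Then $|R_1-R_2|\le C\vartheta_1^{\,n-1}$ for all $t$. The two phase densities differ by $\frac1{4\pi}\re[(ah(a))^n]$, with $a=-e^{-i\theta}$. The test function $\varphi=\re[(ah)^n]/(Cn)$ is admissible, and $(ah)^{2n}$ has zero mean. Therefore
\[
\mathcal W(P_1,P_2)\ge\frac cn\int|h|^{2n}d\theta\ge\frac{c}{n}.
\]
Choosing $n$ as a large multiple of $\ln(1/\eps)$ completes the proof of Result~\ref{r3}.

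\section{Discussion \& Conclusion}
\label{sec:disc}

Attraction to the OA manifold and observability of the initial state have a common origin in this model. The shrinking of the disks $D_t$ suppresses the contribution of $\mathcal M$ to the mean fields. The same nested disks force $\sigma$ to wind around its limit, so that no nonconstant holomorphic function can be real along the whole path. For a known bounded input, two different sets of integrals of motion therefore never produce the same complete firing rate.

The estimates separate what is easy to measure from what is hard. At accuracy $\eps$, the unobserved mean voltage is determined up to a power of $\eps$, but the initial distribution only up to $1/\ln(1/\eps)$. Both bounds are reached after a time of order $\ln\ln(1/\eps)$. By Result~\ref{r3}(c), recording longer does not improve the order of the worst-case error in the distribution.

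Only Eqs.~\eqref{eq:out} and~\eqref{eq:sys} were used. The results thus extend to Cauchy-Lorentz heterogeneity under the analyticity assumption of Ref.~\cite{PCP}. They refer to the thermodynamic limit, and boundedness of the total input is a hypothesis that we have not derived from the coupling. For $g=0$, Result~\ref{r2}(a) applies to the network~\eqref{eq:loop} with known $I_0$ and $\kappa$, because the measured rate then determines the input. For gap junctions with $V$ unobserved we have proved uniqueness, but no finite-time estimate. Pulses of finite width, which feed further unobserved mean fields back into the input, and the optimal exponent $\gamma$ also remain open.

\begin{thebibliography}{99}
\bibitem{OA} E. Ott and T. M. Antonsen, Chaos \textbf{18}, 037113 (2008).
\bibitem{LBS} T. B. Luke, E. Barreto, and P. So, Neural Comput. \textbf{25}, 3207 (2013).
\bibitem{MPR} E. Montbri\'o, D. Paz\'o, and A. Roxin, Phys. Rev. X \textbf{5}, 021028 (2015).
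\bibitem{TP} R. T\"onjes and A. Pikovsky, Phys. Rev. E \textbf{102}, 052315 (2020).
\bibitem{Tanaka} T. Tanaka, Phys. Rev. E \textbf{102}, 042220 (2020).
\bibitem{CM} P. Clusella and E. Montbri\'o, Phys. Rev. E \textbf{109}, 014229 (2024).
\bibitem{PCP} B. Pietras, R. Cestnik, and A. Pikovsky, \emph{Exact finite-dimensional description for networks of globally coupled spiking neurons}, Phys. Rev. E \textbf{107}, 024315 (2023), arXiv:2209.00922.
\bibitem{CP} R. Cestnik and A. Pikovsky, Chaos \textbf{32}, 113126 (2022).
\bibitem{WS} S. Watanabe and S. H. Strogatz, Physica D \textbf{74}, 197 (1994).
\bibitem{RP} I. Ratas and K. Pyragas, \emph{Parameter and hidden-state inference in mean-field models from partial observations of finite-size neural networks}, arXiv:2602.09535.
\bibitem{NC} W. Nicola and S. A. Campbell, \emph{Approximate macroscopic dynamics of spiking neural networks based on solutions to the transport equation}, arXiv:2605.14319.
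\bibitem{Zeng} S. Zeng, S. Waldherr, C. Ebenbauer, and F. Allg\"ower, IEEE Trans. Autom. Control \textbf{61}, 1452 (2016).
\bibitem{Chen} X. Chen, Automatica \textbf{119}, 109057 (2020).
\bibitem{GTT} \'E. Ghys, S. Tabachnikov, and V. Timorin, Math. Intelligencer \textbf{35}, 61 (2013).
\bibitem{Weyl} H. Weyl, Math. Ann. \textbf{68}, 220 (1910).
\bibitem{Duren} P. L. Duren, \emph{Univalent Functions} (Springer, New York, 1983), Chap.~2.
\bibitem{NPS} F. Nazarov, L. Polterovich, and M. Sodin, Amer. J. Math. \textbf{127}, 879 (2005).
\bibitem{Logunov} A. Logunov, Ann. of Math. \textbf{187}, 221 (2018), arXiv:1605.02587.
\bibitem{KP} T. K\"ovari and Ch. Pommerenke, Math. Z. \textbf{99}, 193 (1967).
\bibitem{Walsh} J. L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain} (American Mathematical Society, New York, 1935).
\end{thebibliography}

\end{document}
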